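# Cost-Efficient Online Decision Making with Certificate Feasibility: A Counterexample for Thompson Sampling and the Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In cost-efficient online decision making, a learner repeatedly performs some of $n$ costly binary tests to determine which of $m$ decisions is correct. Rahbar, Åkerblom and Haghir Chehreghani (2025) call a set of tests feasible when its outcomes determine the decision. They state an $O(mn\sqrt{T\log T})$ Bayesian regret bound for Thompson Sampling with a perfect oracle. We show that the bound fails under this feasibility rule, and we determine what replaces it. We keep their regret, which prices each test at its mean cost. Tests are independent given the decision, the outcomes fixed by each decision are known, and the feasible family is revealed in every round.

On an instance with three tests and Beta(2,2) priors, every learner that always follows the oracle has Bayesian regret at least $T/280$. For unrestricted learners, the minimax regret on the worst instance is $\Theta(nm^{1/3}T^{2/3})$ when $T\ge m\ge2$ and $n\ge2\lceil\log_2m\rceil+6$. On each fixed instance, the minimax regret is either zero or of order $T^q$ up to a logarithmic factor. The exponents $q$ that occur are exactly the rational numbers in $[1/2,2/3]$.

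## 1 Introduction

Many decisions rest on tests whose cost depends on their result. A clinic, for example, wants to establish each diagnosis cheaply, and it has to learn from earlier patients how often each test is positive. Rahbar et al. (2025) formulate this task as a *combinatorial multi-armed bandit* (CMAB) with sleeping arms. A feasible super arm is a *certificate*: a set of tests whose outcomes prove the decision. A perfect oracle returns the cheapest certificate under a given parameter vector. Their Theorem 5.1 bounds the Bayesian regret of Thompson Sampling with this oracle by $O(mn\sqrt{T\log T})$.

Whether a set is a certificate depends on the outcomes that it would reveal. Suppose that a diagnosis can be proved either by one biopsy or by two positive scans. The oracle selects the scans only when both are positive, so every scan that the clinic sees is positive. The clinic learns how often both scans succeed, but not their separate success rates, which determine their mean costs. To learn those rates, it must pay for scans that prove nothing.

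We determine the effect of this selection on regret in the model of Section 3. Our contributions are as follows.

1. We give a three-test instance with Beta(2,2) priors on which always following the oracle yields linear Bayesian regret, whatever parameters the oracle is given (Theorem 1). A four-test instance shows that the algorithm of Rahbar et al. also fails in terms of realized costs (Proposition 2).
2. We prove that the minimax regret on the worst instance is $\Theta(nm^{1/3}T^{2/3})$ for $T\ge m\ge2$ and $n\ge2\lceil\log_2m\rceil+6$ (Theorem 3). The lower bound uses independent Beta priors that depend on $T$, so no learner has a $\sqrt T$ guarantee that is uniform over Beta priors.
3. For a fixed instance and a fixed prior with bounded density, we show that Bayesian regret $O(T^{1/3}\log^{2/3}T)$ is attainable. The exponent cannot be improved in general (Theorem 6).
4. We show that every instance with nonzero minimax regret has a rational regret exponent in $[1/2,2/3]$, and that every such exponent occurs with two decisions (Theorem 7). For example, an explicit instance with 20 tests has exponent $3/5$.

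Except for Proposition 2, these results concern the mean-cost regret of Rahbar et al. They do not contradict the bound for feasible families that are independent of the outcomes given the decision. Nor do they concern the experiments in that paper, which use sequential heuristics.

## 2 Related Work

**Sleeping bandits.** Square-root regret bounds are known for stochastic sleeping bandits (Kleinberg et al., 2010) and their combinatorial extension (Huang et al., 2026). In those models, a played arm returns a sample from its own distribution regardless of availability. Certificate feasibility removes this property.

**Learning to test.** The cheapest certificate is the benchmark in the priced information model of Charikar et al. (2002). Recent learning results instead compare with the best sequential policy (Agarwal et al., 2023). For independent tests of total cost $C$, Harada et al. (2026) obtain regret $\widetilde O(C\sqrt{nT})$ for Boolean function evaluation. Gupta et al. (2026) prove that this rate is tight for $k$-of-$n$ testing.

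The closest lower bound is the $\Omega(T^{2/3})$ bound of Chen and Al Kontar (2025), which comes from a terminal reward that depends on skipped tests. In our setting every decision is certified, and only performed tests are charged.

**Partial monitoring.** The $T^{2/3}$ price of buying information is classical (Cesa-Bianchi et al., 2006). It is also known that Thompson Sampling neglects informative actions that are never optimal (Russo and Van Roy, 2018). We use both ideas, together with Assouad's method of summing two-point bounds.

Finite partial monitoring games have only the exponents $0$, $1/2$, $2/3$ and $1$ (Bartók et al., 2014). Lattimore (2022) obtains all exponents in $[1/2,1]$ with infinitely many outcomes, and the exponent $4/7$ in a finite game under Rustichini's regret. Our instances have finitely many outcomes, and their intermediate exponents come from the restriction to product distributions.

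Lemma 8 is a finite-action relative of the constrained decision-estimation coefficient of Foster et al. (2023). The use of semi-algebraic structure to obtain rational exponents follows the example of Bewley and Kohlberg (1976).

## 3 Problem Formulation

An *instance* consists of the following data, all known to the learner:

- a partition of $\{0,1\}^n$ into decision regions $D_1,\dots,D_m$;
- a distribution $P(y)$ with full support on $[m]$;
- a nonempty subcube $Q_j\subseteq D_j$ for each decision $j$;
- costs $\mu_{ij}^{(0)},\mu_{ij}^{(1)}\in[0,1]$ for test $i$ under decision $j$, for outcomes 0 and 1.

Given $y=j$, the outcomes $x_i\sim\mathrm{Bernoulli}(\theta_{ij})$ are independent. If $Q_j$ prescribes the value of $x_i$, then $\theta_{ij}$ is *fixed* at that value. The other entries are *free* and range over $[0,1]$. We write $\Theta$ for the resulting box of parameters.

The subcubes make explicit a consequence of two assumptions of Rahbar et al.: conditional independence, and that $x$ determines $y$. The support of a product distribution is a subcube, and it must lie inside the corresponding region. Some entries therefore have to be 0 or 1 when $m\ge2$, and we place priors on the free entries only.

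For $x\in D_y$, the feasible family is
$$\mathcal I(x)=\{S\subseteq[n]:\text{ every }x'\text{ with }x'_S=x_S\text{ lies in }D_y\}.$$

> **Algorithm 1: Protocol.** For $t=1,\dots,T$:
> 1. The environment draws $(y,x)$ independently of the past.
> 2. The learner is shown the *context* $\kappa=(y,\mathcal I(x))$.
> 3. The learner selects $S\in\mathcal I(x)$ and observes $x_S$.

The context is the family of feasible super arms over which the perfect oracle optimizes. Showing it to the learner only strengthens our lower bounds. Realized costs are known functions of $(y,x_S)$ and carry no further information. Learners may randomize and may know $T$.

Following Rahbar et al., we define the mean cost and the gap of a set by
$$\mu_j(S;\theta)=\sum_{i\in S}\Big(\theta_{ij}\mu_{ij}^{(1)}+(1-\theta_{ij})\mu_{ij}^{(0)}\Big),$$
$$\Delta_\theta(\kappa,S)=\mu_y(S;\theta)-\min_{S'\in\mathcal I(x)}\mu_y(S';\theta).$$
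The call $\mathrm{Oracle}(\theta')$ returns a feasible set that minimizes $\mu_y(\cdot\,;\theta')$. The *regret* is the expected sum of the gaps over $T$ rounds, and the *Bayesian regret* is its average over a prior. The *minimax regret* $R^*(T)$ of an instance is the infimum over learners of the supremum of the regret over $\Theta$.

A *rule* $\pi$ assigns a feasible set to each possible context. There are finitely many rules, say $K$. Any learner can be viewed as choosing a rule $\pi_t$ before seeing the context of round $t$. Its regret is then $\mathbb E_\theta\sum_tg_\theta(\pi_t)$, where
$$g_\theta(\pi)=\mathbb E_\theta\,\Delta_\theta(\kappa,\pi(\kappa))\in[0,n].$$
Let $P_\theta^\pi$ be the law of the observation $(\kappa,S,x_S)$ under $\pi$. We write $H^2(P,P')=\sum_o(\sqrt{P(o)}-\sqrt{P'(o)})^2$ for the squared Hellinger distance, and $H_\pi(\theta,\theta')=H(P^\pi_\theta,P^\pi_{\theta'})$.

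## 4 Instances and Methods

Our instances share one construction. Split the tests into a vector $z$ and a collection of *guards* $u_h$. Attach a Boolean function $\varphi_h(z)$ to each guard, and take the region
$$D=\{(z,u):u_h\vee\varphi_h(z)=1\text{ for every }h\}.$$
Its subcube fixes all guards to 1 and leaves $z$ free. The least favorable value of an untested guard is 0. On this subcube we therefore have:

> **(G)** A set $S$ is feasible if and only if, for every guard $u_h\notin S$, the tested coordinates of $z$ force $\varphi_h=1$.

Unless stated otherwise, we take two equally likely decisions, with $D_1=D$, $D_2$ its complement, and $Q_2$ a single point of $D_2$.

**The three-test instance.** There are two free tests $z_1,z_2$, with means $\theta_1,\theta_2$, and one guard $u$, with $\varphi=z_1z_2$. The costs under both decisions are:

| | $z_1$ | $z_2$ | $u$ |
|---|---|---|---|
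| outcome 0 | 1/8 | 3/8 | 1/2 |
| outcome 1 | 3/8 | 1/8 | 1/2 |

Under decision 1, the inclusion-minimal feasible sets are $\{u\}$ and, when $z_1z_2=1$, also $\{z_1,z_2\}$. Their mean costs satisfy
$$\mu_1(\{z_1,z_2\};\theta)-\mu_1(\{u\};\theta)=(\theta_1-\theta_2)/4.\tag{1}$$

**The block instance.** Let $n\ge2\lceil\log_2m\rceil+6$. Take $\lceil\log_2m\rceil$ address tests of cost zero, and
$$L=\lfloor(n-\lceil\log_2m\rceil)/3\rfloor\ge n/6$$
blocks. Each block is a copy of the three tests above, with the same costs. Any remaining tests have cost zero, do not affect the regions, and are fixed to 0.

For $j<m$, the region $D_j$ consists of the vectors whose address encodes $j$ and in which every block satisfies $u\vee z_1z_2=1$. The subcube $Q_j$ fixes the address and the guards. The remaining vectors form $D_m$, and $Q_m$ is a single point. Decisions are equally likely.

When $y<m$, a set is feasible exactly when it contains all address tests and satisfies (G) in each block.

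**The shift instance.** Fix integers $k\ge1$ and $r\ge2k$. The free tests are $z_1,z_2,s_1,\dots,s_r,d$, with means $\theta_1,\theta_2,\sigma_1,\dots,\sigma_r,\theta_d$. Reading indices modulo $r$, define a *signal* of $r+2$ bits:
$$A=z_1z_2,\qquad V_i=\begin{cases}s_{i+1}&\text{if }(z_1,z_2)=(1,0),\\ s_i&\text{otherwise,}\end{cases}\qquad W=z_1(1-z_2)s_1\cdots s_r.$$
There are two kinds of guards:

- The guard $u_0$ has $\varphi_0=z_1z_2s_1\cdots s_k$.
- For each signal bit $\xi$ and each $e\in\{0,1\}$, the guard $u_{\xi,e}$ has $\varphi_{\xi,e}=\xi\cdot\mathbf 1\{\text{the parity of all free tests is }e\}$.

This gives $n=3r+8$. By (G), the guard $u_0$ can be omitted exactly when $\varphi_0=1$ and $S$ contains $S_0=\{z_1,z_2,s_1,\dots,s_k\}$. The guard $u_{\xi,e}$ can be omitted exactly when $\varphi_{\xi,e}=1$ and $S$ contains every free test.

Since $\varphi_0=AV_1\cdots V_k$, the context under decision 1 is a function of the signal and the parity. Conversely, the context determines the signal: $\xi=1$ exactly when one of the two sets $[n]\setminus\{u_{\xi,e}\}$ is feasible.

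Under decision 1, test $z_i$ costs $(1+z_i)/8$, and every other free test costs $\gamma=1/(8r)$. The guard $u_0$ costs $k\gamma+7/16$, and the other guards cost zero. All costs under decision 2 are zero. The optimal choice thus depends only on the sign of
$$\ell(\theta)=\mu_1(S_0;\theta)-\mu_1(\{u_0\};\theta)=(\theta_1+\theta_2-3/2)/8.\tag{2}$$

When all $\sigma_i$ equal $\tau$, the choice between $S_0$ and $u_0$ arises at a rate of order $\tau^k$. The signal then distinguishes parameters with equal $\theta_1\theta_2$ only at a rate of order $\tau^r$. The cyclic shift ensures that unequal $\sigma_i$ do not make the problem harder.

**A method that buys unbiased samples.** Testing everything is always feasible, which suggests the following learner.

> **Algorithm 2: Sample, then call the oracle.** For each decision $j$ separately:
> 1. Perform all tests in the first $N$ rounds with $y=j$, and compute the empirical means $\hat\theta_{ij}$.
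> 2. In later rounds with $y=j$, play $\mathrm{Oracle}(\hat\theta)$ and leave these means unchanged.

## 5 Theoretical Analysis

### 5.1 Learners That Follow the Oracle

**Theorem 1.** *On the three-test instance with independent $\mathrm{Beta}(2,2)$ priors on $\theta_1,\theta_2$, every learner that plays only inclusion-minimal feasible sets has Bayesian regret at least $T/280$. This includes every learner that always plays $\mathrm{Oracle}(\theta')$ for some $\theta'\in[0,1]^{n\times m}$ of its choice.*

*Proof.* All costs are positive, so the oracle returns only minimal sets. The history of a learner that plays minimal sets is determined by its random seed and the values of $(y,z_1z_2)$. Its law is therefore unchanged when $\theta_1$ and $\theta_2$ are exchanged.

The event $\{y=1,\ z_1z_2=1\}$ has probability $\theta_1\theta_2/2$. On this event, by (1), the gaps of either minimal set under the two orders sum to $|\theta_1-\theta_2|/4$. The prior is symmetric, so the Bayesian regret is at least
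$$\frac T{16}\,\mathbb E\big[\theta_1\theta_2|\theta_1-\theta_2|\big]=\frac T{64}\,\mathbb E|X-X'|,$$
where $X,X'$ are independent $\mathrm{Beta}(3,2)$ variables. Their distribution function is $F(v)=4v^3-3v^4$, so $\mathbb E|X-X'|=2\int_0^1F(1-F)=8/35$. ∎

The theorem covers BayesUCB with the perfect oracle, and Thompson Sampling with either conjugate updates or the exact posterior. The step that fails in the analysis of Rahbar et al. is the concentration argument behind their Lemma 5.3. It treats the observations of a base arm as independent $\mathrm{Bernoulli}(\theta_{ij})$ samples. Here every observation of $z_1$ under decision 1 equals 1.

Their algorithm samples each parameter from a Beta distribution, calls the oracle, and adds each observed outcome to the corresponding Beta count. It also fails if we count the costs actually paid.

**Proposition 2.** *There is an instance with four tests, two decisions and independent $\mathrm{Beta}(2,2)$ priors on the free entries, on which the expected realized cost of this algorithm exceeds that of $\mathrm{Oracle}(\theta)$ by $\Omega(T)$.*

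The proof is in Appendix A.1.

### 5.2 The Minimax Rate

**Theorem 3.** *Let $T\ge m\ge2$.*

*(a) On every instance, Algorithm 2 with $N=\lceil(T/m)^{2/3}\rceil$ has regret at most $3nm^{1/3}T^{2/3}$ for every $\theta\in\Theta$.*

*(b) Let $n\ge2\lceil\log_2m\rceil+6$ and $\alpha=(T/m)^{2/3}$. On the block instance with independent $\mathrm{Beta}(\alpha,\alpha)$ priors on the free entries, every learner has Bayesian regret at least $c\,nm^{1/3}T^{2/3}$, where $c>0$ is an absolute constant.*

*Proof.* (a) The sampling rounds contribute at most $mNn\le2nm^{1/3}T^{2/3}$. A later round with $y=j$ has gap at most $\sum_i|\hat\theta_{ij}-\theta_{ij}|$. Given the sequence of decisions, this sum has expectation at most $n/(2\sqrt N)$. Summing over rounds proves (a).

(b) We use a standard two-point argument, proved in Appendix A.2.

**Lemma 4.** *Let $\theta^+,\theta^-\in\Theta$, let $\lambda\ge0$, and let $g^+,g^-$ be nonnegative functions on rules. Suppose that every rule $\pi$ satisfies*
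$$g^+(\pi)+g^-(\pi)\ge\Gamma,\qquad \mathrm{KL}(P^\pi_{\theta^+}\Vert P^\pi_{\theta^-})\le\frac1{4T}+\lambda g^+(\pi).$$
*Then, with the convention $1/0=\infty$, every learner satisfies*
$$\mathbb E_{\theta^+}\sum_tg^+(\pi_t)+\mathbb E_{\theta^-}\sum_tg^-(\pi_t)\ge\min\Big\{\frac1{4\lambda},\frac{\Gamma T}2\Big\}.$$

To bound divergences, suppose that $P,P'$ have the same support and $|\log(P/P')|\le\varepsilon$ on it. For every event $E$ of positive probability,
$$\mathrm{KL}\big(P(\cdot\mid E)\,\Vert\,P'(\cdot\mid E)\big)\le\varepsilon^2/2.\tag{3}$$
Indeed, the conditional log-likelihood ratio $X$ lies in an interval of length $2\varepsilon$. Hoeffding's lemma gives $0=\log\mathbb Ee^{-X}\le-\mathbb EX+\varepsilon^2/2$.

For a decision $j<m$ and a block, define the *block loss* of a round as follows. It is zero if $y\ne j$. Otherwise it is the mean cost of $S$ within the block, minus the least mean cost that (G) allows there. Block losses are nonnegative, and they sum to the gap when $y<m$.

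**Lemma 5.** *In the block instance or the three-test instance, fix $j<m$ and a block. Fix all parameters except the two free entries of that block under $j$. Assign to these entries, in uniformly random order, two values in $[1/4,3/4]$ at distance $\delta>0$. Then every learner has expected total block loss at least $\frac1{1152}\min\{\delta^{-2},\delta T/m\}$.*

*Proof.* Let $\theta^\pm$ be the two orders, and let $g^\pm$ be the expected block losses. The context depends on the block only through $z_1z_2$, so it has the same law under both orders. The event $\{y=j,\ z_1z_2=1\}$ has probability at least $1/(16m)$. By (1), we may take $\Gamma=\delta/(64m)$.

The logit function has derivative at most $16/3$ on $[1/4,3/4]$. Hence the log-likelihood ratio of $(y,x)$ is at most $6\delta$ in absolute value.

Given the context, the law of $x_S$ is the same under both orders unless $y=j$, $z_1z_2=0$, and $S$ contains $z_1$ or $z_2$. In that case $S$ must also contain $u$, so the block loss is at least $1/8$. This case therefore has probability at most $8g^+(\pi)$. By (3),
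$$\mathrm{KL}(P^\pi_{\theta^+}\Vert P^\pi_{\theta^-})\le144\,\delta^2g^+(\pi).$$
Apply Lemma 4 and average over the two orders. ∎

It remains to average over the prior. Since $\alpha\ge1$, the $\mathrm{Beta}(\alpha,\alpha)$ density $f$ is largest at $1/2$. Its variance is at most $1/(8\alpha)$. Chebyshev's inequality puts mass at least $1/2$ on an interval of length $1/\sqrt\alpha$, so $f(1/2)\ge\sqrt\alpha/2$. For $|v|\le1/(4\sqrt\alpha)$, it follows that
$$f(1/2+v)=f(1/2)(1-4v^2)^{\alpha-1}\ge3\sqrt\alpha/8.$$

Thus, with probability at least $(3/64)^2$, the two entries lie on opposite sides of $1/2$, each at a distance between $1/(8\sqrt\alpha)$ and $1/(4\sqrt\alpha)$. Condition on such an unordered pair and on all other parameters. The order is then uniform, and Lemma 5 gives block loss $\Omega((T/m)^{2/3})$. Summing over the $(m-1)L\ge mn/12$ choices of decision and block proves (b). ∎

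### 5.3 A Fixed Prior

The prior in Theorem 3 concentrates as $T$ grows. When the prior is fixed, a learner that buys extra tests can do better than $\sqrt T$.

**Theorem 6.** *Fix an instance and a prior with bounded density on its free entries. Some learner has Bayesian regret $O(T^{1/3}\log^{2/3}T)$, with a constant depending on the instance and the prior. On the three-test instance with independent $\mathrm{Beta}(2,2)$ priors, every learner has Bayesian regret $\Omega(T^{1/3})$.*

*Proof.* We begin with the lower bound. With prior probability $\Omega(T^{-1/3})$, both entries lie in $[1/4,3/4]$ and their distance lies in $[T^{-1/3},2T^{-1/3}]$. Given such an unordered pair, Lemma 5 yields regret $\Omega(T^{2/3})$.

For the upper bound, treat each decision $j$ separately. Consider the affine functions $\mu_j(S;\theta)-\mu_j(S';\theta)$ that are not constant on $\Theta$. Let $M(\theta)$ be the least of their absolute values, or $\infty$ if there are none. The density is bounded, so $\Pr(M(\theta)\le v)\le Cv$ for some $C$ and all $v>0$.

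Set $w_N=n\sqrt{\log(2nT)/N}$. Run Algorithm 2, but stop sampling at the first $N$ with $M(\hat\theta)>w_N$, or at $N=N_0$ if that comes first. By Hoeffding's inequality, with probability at least $1-1/(2nT)$, all these differences are estimated within $w_N$ for all $N\le T$. The exceptional event contributes at most 1 to the regret.

Outside that event, $M(\hat\theta)>w_N$ implies that all signs are correct, so no further regret is incurred. Failure of this stopping condition implies $M(\theta)\le2w_N$, which has probability at most $2Cw_N$. If the condition fails at $N_0$, each later gap is at most $w_{N_0}$. Decision $j$ therefore contributes at most
$$1+n\Big(1+2C\sum_{1\le N<N_0}w_N\Big)+2CTw_{N_0}^2=O\Big(\sqrt{N_0\log T}+\frac{T\log T}{N_0}\Big).$$
Take $N_0=\lceil T^{2/3}\log^{1/3}T\rceil$. ∎

### 5.4 The Exponent of a Fixed Instance

In this subsection, constants may depend on the instance.

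**Theorem 7.**

*(a) For every instance, either $R^*(T)=0$ for all $T$, or there are a rational $q\in[1/2,2/3]$ and constants $c,C>0$ such that, for all sufficiently large $T$,*
$$cT^q\le R^*(T)\le CT^q\log T.$$

*(b) The three-test instance has $q=2/3$, and the shift instance has*
$$q=\frac{2(r-k)}{3r-2k}.$$
*Consequently, every rational number in $[1/2,2/3]$ occurs with $m=2$.*

*Proof.* We first reduce the minimax regret to a finite-dimensional optimization problem. A *configuration* consists of a parameter $\bar\theta\in\Theta$ and, for each rule $\pi$, a parameter $\theta^\pi\in\Theta$ and a real number $N_\pi\ge0$. For real $T\ge1$, call it *admissible* if
$$\sum_\nu N_\nu\le T,\qquad\sum_\nu N_\nu H_\nu^2(\bar\theta,\theta^\pi)\le1\quad\text{for every }\pi,$$
where the sums run over rules. Its *value* is $\min_\pi N_\pi g_{\theta^\pi}(\pi)$. Let $B(T)\le nT$ be the supremum of the values of admissible configurations.

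**Lemma 8.** *For every instance and every integer $T\ge2$,*
$$\frac{B(T)}{16K^2}\le R^*(T)\le C\big(1+B(T)\log T\big).$$

The proof is in Appendix A.3.

**Part (a).** If every context has a feasible set that is optimal throughout $\Theta$, then $R^*=0$. Otherwise, fix a context $\kappa$ with no such set, and let $F(\theta)$ be its least mean cost.

Choose a point in the relative interior of $\Theta$ at which distinct cost functions take distinct values. A set that is optimal there is suboptimal at some other relative interior point. Along the segment joining these points, the concave piecewise affine function $F$ therefore has a breakpoint $\theta^0$.

Let $\theta^\pm$ lie on this segment at a small distance $\delta$ on either side of $\theta^0$. Every feasible $S$ satisfies
$$\Delta_{\theta^+}(\kappa,S)+\Delta_{\theta^-}(\kappa,S)\ge2F(\theta^0)-F(\theta^+)-F(\theta^-)=\Omega(\delta).$$
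Near $\theta^0$, the probability of $\kappa$ is bounded away from zero, and the log-likelihood ratio of $(y,x)$ is $O(\delta)$. Take $\delta$ to be a small multiple of $T^{-1/2}$. Then (3) and Lemma 4 with $\lambda=0$ give $R^*(T)=\Omega(\sqrt T)$.

We now use two standard facts (Bochnak et al., 1998; van den Dries and Miller, 1996):

- A set defined by polynomial inequalities, Boolean operations and real quantifiers is semi-algebraic.
- A semi-algebraic function on $[1,\infty)$ is either eventually zero or asymptotic to $cT^q$, with $c\ne0$ and $q$ rational.

Observation probabilities are polynomials in $\theta$, so $H_\pi^2$ and $g_\theta(\pi)$ are semi-algebraic. By the first fact, so is $B$. Lemma 8 and the $\sqrt T$ lower bound show that $B$ is not eventually zero. Hence $B(T)\sim cT^q$ with rational $q\ge1/2$. Theorem 3(a) gives $q\le2/3$, and Lemma 8 completes part (a).

**Part (b).** For the three-test instance, use Theorem 3(a) and Lemma 5 with $\delta=T^{-1/3}$.

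For the shift instance, put $\rho=k/r$ and $q=(2-2\rho)/(3-2\rho)$. As $\rho$ ranges over the rationals in $(0,1/2]$, $q$ ranges over the rationals in $[1/2,2/3)$. We will use the identity
$$1-\frac q2-\rho(1-q)=1-\rho-\frac q2(1-2\rho)=q.\tag{4}$$

*Lower bound.* Let $T$ be large and $\delta=T^{-q/2}$. Define $\theta^\pm$ by
$$\theta_1=\tfrac56e^{\pm\delta},\qquad\theta_2=\tfrac23e^{\mp\delta},\qquad\sigma_1=\dots=\sigma_r=\tau,\qquad\theta_d=\tfrac12.$$
The log-likelihood ratio of $(y,x)$ is at most $\varepsilon=C_1\delta$ in absolute value, where $C_1$ is an absolute constant. Choose $\tau$ so that $\tau^r=1/(2T\varepsilon^2)$. Under both parameters $\theta_1\theta_2=5/9$, while (2) gives $\ell(\theta^\pm)=\pm\delta/48+O(\delta^2)$.

Each outcome with $y=1$ and $\varphi_0=1$ has the same probability under both parameters. Their total probability is $5\tau^k/18$. A feasible set contains $S_0$ or $u_0$, so in these rounds it has gap at least $\delta/50$ under one of the two parameters. In Lemma 4 we may therefore take $g^\pm=g_{\theta^\pm}$ and $\Gamma=\tau^k\delta/180$.

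Next we bound the information in the context. Condition on $y=1$. The $s_i$ are identically distributed, so $V$ is independent of $(z_1,z_2)$. Thus $(A,V)$ has the same law under both parameters. The parity is a fair bit independent of the signal, and $W=0$ unless $V$ is all ones. The two laws of the signal and parity therefore agree pointwise outside an event of probability $\tau^r$. By (3) and data processing, the divergence between the laws of the context is at most $\tau^r\varepsilon^2/2=1/(4T)$.

Given the context, $x_S$ has the same law under both parameters unless $y=1$, $\varphi_0=0$, and $S$ contains a free test. Such a set also contains $u_0$, so its gap is at least $\gamma$. By (3), Lemma 4 applies with $\lambda=\varepsilon^2/(2\gamma)$. Using (4), we obtain
$$R^*(T)=\Omega\big(\min\{\delta^{-2},T\delta\tau^k\}\big)=\Omega(T^q).$$

*Upper bound.* The following lemma, proved in Appendix A.4, shows that the signal is informative even when the $\sigma_i$ are unequal.

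**Lemma 9.** *In the shift instance, let $\theta,\theta'\in\Theta$ satisfy $\theta_1,\theta_2,\theta_1',\theta_2'\ge1/4$. Let $\tau=\max_i\sigma_i$, computed at $\theta$. Then every rule $\pi$ satisfies*
$$\tau^r\big(\ell(\theta)-\ell(\theta')\big)^2\le C\,H_\pi^2(\theta,\theta'),$$
*where $C$ depends only on $r$.*

Consider three rules, all of which test everything under decision 2. Under decision 1:

- $\pi_0$ tests everything;
- $\pi_1$ tests the guards, but replaces $u_0$ by $S_0$ when $\varphi_0=1$;
- $\pi_2$ always tests exactly the guards.

With $p(\theta)=\theta_1\theta_2\sigma_1\cdots\sigma_k/2$, we have
$$g_\theta(\pi_1)=p(\theta)\max\{\ell(\theta),0\},\qquad g_\theta(\pi_2)=p(\theta)\max\{-\ell(\theta),0\}.$$

Take an admissible configuration of value $v>0$. If $N_{\pi_0}\le T^q$, then $v\le nT^q$. Suppose that $N_{\pi_0}>T^q$, and write $\theta=\theta^{\pi_1}$ and $\theta'=\theta^{\pi_2}$. Since $v>0$, we have $\ell(\theta)>0>\ell(\theta')$. Put $\omega=\ell(\theta)-\ell(\theta')$. The triangle inequality gives
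$$\sum_\nu N_\nu H_\nu^2(\theta,\theta')\le4.\tag{5}$$

In particular, $H_{\pi_0}(\theta,\theta')\le2T^{-q/2}$. The rule $\pi_0$ observes the event $\{y=1,\ z_i=1\}$, whose probability is $\theta_i/2$. Hence $|\theta_i-\theta_i'|\le8T^{-q/2}$ for $i=1,2$, and $\omega\le2T^{-q/2}$.

For large $T$, both $\theta_1+\theta_2$ and $\theta_1'+\theta_2'$ are thus at least $5/4$, so Lemma 9 applies. With $N=N_{\pi_1}\le T$, the lemma and (5) give $N\tau^r\omega^2\le4C$. Since $\rho\le1/2$, identity (4) yields
$$v\le N\tau^k\omega=N^{1-\rho}\,(N\tau^r\omega^2)^\rho\,\omega^{1-2\rho}=O(T^q).$$
Therefore $B(T)=O(T^q)$, and Lemma 8 finishes the proof. ∎

## 6 Conclusion

When feasible super arms are certificates, a perfect oracle also selects the outcomes from which the learner learns. Always following it can cause linear regret. Buying extra tests restores sublinear mean-cost regret, at the optimal worst-case rate $\Theta(nm^{1/3}T^{2/3})$ in the range of Theorem 3. Individual instances realize every rational exponent from $1/2$ to $2/3$. We have not determined whether the logarithmic factors in Theorems 6 and 7 are necessary, or the minimax rate under realized costs.

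## Appendix A: Additional Proofs

### A.1 Proof of Proposition 2

Use the guard construction with free tests $z_1,z_2$ and guards $u_1,u_2$, where $\varphi_1=z_1$ and $\varphi_2=(1-z_1)z_2$. Under decision 1, test $z_1$ costs $1/4+z_1/2$, and $z_2,u_1,u_2$ cost $1/4$, $1$ and $3/4$ respectively. All costs under decision 2 are zero.

Under decision 1, apart from ties of probability zero, $\mathrm{Oracle}(\theta')$ acts as follows:

- If $z_1=1$, it returns $\{z_1,u_2\}$.
- If $z=(0,0)$, it returns $\{u_1,u_2\}$.
- If $z=(0,1)$, it returns $\{z_1,z_2,u_1\}$ when $\theta_1'<1/2$, and $\{u_1,u_2\}$ otherwise. The realized cost of the first choice is smaller by $1/4$.

Let $\tilde\theta_{1,t}$ be the sample used in round $t$. Given $\theta$, the expected excess realized cost in that round is
$$\frac{(1-\theta_1)\theta_2}{8}\Big(\mathbf 1\{\theta_1<1/2\}-\Pr\nolimits_\theta(\tilde\theta_{1,t}<1/2)\Big).\tag{6}$$

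Fix $\theta_1,\theta_2\in(0,1)$. Under decision 1, the algorithm observes every occurrence of $z_1=1$, but it observes $z_1=0$ only if $z_2=1$. By the strong law of large numbers, almost surely the variance of its Beta distribution tends to zero and the mean has lower limit at least
$$\theta^\dagger=\frac{\theta_1}{\theta_1+(1-\theta_1)\theta_2}>\theta_1.$$
Hence $\Pr_\theta(\tilde\theta_{1,t}<1/2)\to0$ whenever $\theta^\dagger>1/2$.

It follows that (6) tends to zero if $\theta_1>1/2$. It is nonnegative if $\theta_1<1/2$, and it has a positive limit if $\theta_1<1/2<\theta^\dagger$. The last event has positive prior probability. Since (6) is bounded, Fatou's lemma shows that its prior expectation has a positive lower limit. Summing over $t$ proves the claim. ∎

### A.2 Proof of Lemma 4

We may assume that $\mathbb E_{\theta^+}\sum_tg^+(\pi_t)<1/(4\lambda)$. By the chain rule, the divergence between the two laws of the history is then at most $1/2$. Pinsker's inequality bounds their total variation distance by $1/2$. For each $t$,
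$$\mathbb E_{\theta^+}g^+(\pi_t)+\mathbb E_{\theta^-}g^-(\pi_t)\ge\Gamma\sum_\pi\min\big\{\Pr\nolimits_{\theta^+}(\pi_t=\pi),\Pr\nolimits_{\theta^-}(\pi_t=\pi)\big\}\ge\Gamma/2.$$
Sum over $t$. ∎

### A.3 Proof of Lemma 8

We generate the interaction from independent sequences of observations, one for each rule. The $s$th use of a rule reveals the $s$th entry of its sequence.

*Lower bound.* Fix an admissible configuration, and put $M_\nu=\lfloor N_\nu/(4K)\rfloor$. Since $\sum_\nu M_\nu<T$, some rule $\nu$ is selected more than $M_\nu$ times. Let $E_\pi$ be the event that $\pi$ is the first rule to exceed its allowance. For some $\pi$, we have $\Pr_{\bar\theta}(E_\pi)\ge1/K$.

This event depends only on the learner's seed and the first $M_\nu$ entries of each sequence. Squared Hellinger distance is subadditive over products. The laws of these data under $\bar\theta$ and $\theta^\pi$ are therefore at squared distance at most $1/(4K)$. Hence
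$$\sqrt{\Pr\nolimits_{\theta^\pi}(E_\pi)}\ge\frac1{\sqrt K}-\frac1{2\sqrt K}.$$
The regret under $\theta^\pi$ is thus at least
$$\frac{(M_\pi+1)\,g_{\theta^\pi}(\pi)}{4K}\ge\frac{N_\pi\,g_{\theta^\pi}(\pi)}{16K^2}.$$
Taking the supremum over configurations proves the lower bound.

*Upper bound.* Let $J$ be the number of possible observations. For the empirical law $\hat P$ of $s$ independent samples from $P$, the method of types gives
$$\Pr\big(s\,\mathrm{KL}(\hat P\Vert P)>\beta\big)\le(s+1)^Je^{-\beta}$$
(Cover and Thomas, 2006, Theorem 11.2.1). Set $\beta=(J+2)\log(T+1)+\log K$.

Before each round, let $N_\nu$ be the number of earlier uses of rule $\nu$, and let $\hat P_\nu$ be its empirical law. Define the compact set
$$\mathcal C=\{\theta'\in\Theta:N_\nu H^2(\hat P_\nu,P^\nu_{\theta'})\le\beta\text{ for all }\nu\text{ with }N_\nu>0\}.$$
The learner selects a rule minimizing $N_\pi\max_{\theta'\in\mathcal C}g_{\theta'}(\pi)$, or any rule if $\mathcal C$ is empty.

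Since $H^2\le\mathrm{KL}$, a union bound shows that the true parameter $\theta$ lies in $\mathcal C$ in every round with probability at least $1-1/T$. On this event, every $\theta'\in\mathcal C$ satisfies
$$\sum_\nu N_\nu H_\nu^2(\theta,\theta')\le4K\beta.$$
Let $\theta^\pi$ maximize $g_{\theta'}(\pi)$ over $\theta'\in\mathcal C$. These parameters, the center $\bar\theta=\theta$, and the numbers $N_\nu/(4K\beta)$ form an admissible configuration. The selected rule therefore satisfies
$$N_\pi g_\theta(\pi)\le4K\beta B(T).$$
Applying this at the last use of each rule gives $\sum_tg_\theta(\pi_t)\le4K^2\beta B(T)+Kn$. The exceptional event adds at most $n$ to the expectation. ∎

### A.4 Proof of Lemma 9

Let $P,P'$ be the laws of the signal given $y=1$, and put $h=H(P,P')$. The context determines the signal and $P(y=1)=1/2$, so $h^2\le2H_\pi^2(\theta,\theta')$. It suffices to show that $\tau^{r/2}|\ell(\theta)-\ell(\theta')|\le Ch$.

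This is immediate if $\tau=0$ or $h>\tau^{r/2}$, so assume otherwise. Every event $E$ satisfies $|\sqrt{P(E)}-\sqrt{P'(E)}|\le h$. For $w\in\{\tau,\tau^r\}$, it follows that
$$P(E)\le w\quad\Longrightarrow\quad|P(E)-P'(E)|\le3h\sqrt w.\tag{7}$$

Put $a=\theta_1\theta_2$ and $b=\theta_1(1-\theta_2)$, and use primes for the corresponding quantities at $\theta'$. We have $\theta_1=a+b\ge1/4$ and $\theta_2=a/(a+b)$, and likewise at $\theta'$. Hence
$$|\ell(\theta)-\ell(\theta')|\le C\big(|a-a'|+|b-b'|\big).$$
Since $a=P(A=1)$, we have $|a-a'|\le2h$. It remains to prove that $|b-b'|\le Ch\tau^{-r/2}$.

*Case 1: every $\sigma_i$ is at least $\tau/2$.* Let $\Pi=\prod_i\sigma_i$, which lies in $[2^{-r}\tau^r,\tau^r]$. The probability that $V$ is all ones is $\Pi$, and $P(W=1)=b\Pi$. By (7),
$$|b-b'|\,\Pi\le|b\Pi-b'\Pi'|+b'|\Pi-\Pi'|\le6h\tau^{r/2}.$$
Thus $|b-b'|\le6\cdot2^rh\tau^{-r/2}$.

*Case 2: some $\sigma_i$ is less than $\tau/2$.* There is then an index $i$ with $|\sigma_{i+1}-\sigma_i|\ge\tau/(2r)$. For every $l$, we have $P(A=1,V_l=1)=a\sigma_l\le\tau$. By (7),
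$$a'|\sigma_l-\sigma_l'|\le|a\sigma_l-a'\sigma_l'|+|a-a'|\sigma_l\le5h\sqrt\tau.$$
Since $a'\ge1/16$, this gives $|\sigma_l-\sigma_l'|\le80h\sqrt\tau$.

Next, $P(V_i=1)=(1-b)\sigma_i+b\sigma_{i+1}\le\tau$, and
$$P(V_i=1)-P'(V_i=1)=(b-b')(\sigma_{i+1}-\sigma_i)+(1-b')(\sigma_i-\sigma_i')+b'(\sigma_{i+1}-\sigma_{i+1}').$$
Applying (7) again gives $|b-b'|\,\tau/(2r)\le83h\sqrt\tau$. Therefore
$$|b-b'|\le166\,rh\tau^{-1/2}\le166\,rh\tau^{-r/2}.\qquad\blacksquare$$
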